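# Succinct and precise explanations from local queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate explains the label $f(x)$ of a blackbox model by a few features of $x$ that almost determine it. Blanc, Lange, and Tan showed how to find certificates efficiently, using queries that differ from $x$ in about half of its $d$ features. We ask how close to $x$ the queries can stay.

For models of average certificate complexity $k$, we give an algorithm that never changes more than a $\rho$ fraction of the features and, at constant precision, runs in time $\mathrm{poly}(d)\cdot k^{O(1/\rho)}$. Its certificates have size $O(k^3)$ and are precise with respect to the whole cube. The exponent $1/\rho$ is optimal. For depth-$k$ decision trees, we show that changing $\widetilde\Theta(\sqrt k)$ features is necessary and sufficient, however large $d$ is.

## 1 Introduction

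To explain a prediction of a blackbox model, one perturbs the instance and watches the label. Large perturbations are a liability. They produce inputs unlike the case under review, and a model that recognizes synthetic inputs can mislead the explainer [SHJSL20]. We study whether they are necessary for the following kind of explanation [RSG18, BLT21].

**Definition 1 (Certificates and local algorithms).** Let $f:\{\pm1\}^d\to\{\pm1\}$. A set $C\subseteq[d]$ is an *$\varepsilon$-error certificate* for $x$ if, for uniform $\mathbf y$,
$$\Pr[f(\mathbf y)\ne f(x)\mid \mathbf y_C=x_C]\le\varepsilon .$$
We write $\mathcal C(f,x)$ for the size of a smallest $0$-error certificate, and $\mathcal C(f)=\mathbb E[\mathcal C(f,\mathbf x)]$. An algorithm is *$r$-local* if, on input $x$, it queries $f$ only in the Hamming ball $B(x,r)$.

Blanc, Lange, and Tan [BLT21] find, for most $x$, a certificate of size $\mathrm{poly}(\mathcal C(f))$ in polynomial time. Their algorithm queries random points of large subcubes, at distance about $d/2$ from $x$. This seems hard to avoid, because precision is a statement about exactly those points. A ball of radius $d/100$ contains an exponentially small fraction of them.

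**Main results.** Nevertheless, the ball suffices. Throughout, $k\ge1$ and $1\le r\le d$ are integers, $\varepsilon,\delta\in(0,1)$, and
$$\rho=r/d,\qquad N=2k/(\varepsilon\delta).$$
The letters $K$ and $c$ denote a large and a small absolute constant.

**Theorem 1.** *Suppose $\mathcal C(f)\le k$ and $r\ge K\sqrt{d\log N}$. There is an $r$-local algorithm that, given $k,\varepsilon,\delta$, runs in time $\mathrm{poly}(d)\cdot N^{O(1/\rho)}$. With probability $1-\delta$ over a uniform $\mathbf x$ and its own coins, it returns an $\varepsilon$-error certificate for $\mathbf x$ of size $O(k^3/(\varepsilon^3\delta^4))$.*

Changing one percent of the features is therefore enough for polynomial time, and the size bound does not depend on the radius. With more queries, the radius need not grow with $d$.

**Theorem 2.** *An $r$-local algorithm achieves the size, precision, and success probability of Theorem 1 in each of the following cases.*

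*(a) $f$ is a decision tree of depth $k$ and $r\ge KM$, where $M=\sqrt{k\log N}+\log N$. The running time is $\mathrm{poly}(d)\cdot(N/\rho)^{O(M)}$.*

*(b) $\mathcal C(f)\le k$ and $r\ge N^K$. Here the algorithm may query the whole ball.*

The lower bounds hold even for monotone functions of $k$ features, which have depth and certificate complexity at most $k$.

**Theorem 3.** *Let $k\ge1/c$, $d\ge200k$, and $\rho\le c$. Suppose an $r$-local algorithm makes at most $Q$ queries. Suppose that for every monotone $f$ depending on at most $k$ features, it returns a $\frac14$-error certificate of size at most $d/(200k)$, with probability $\frac9{10}$ over $\mathbf x$ and its coins. Then:*

*(i) $r\ge c\sqrt k$;*

*(ii) $Q\ge\big(c/(\rho\sqrt k)\big)^{c\sqrt k}$;*

*(iii) if $k\rho^2\ge e$, then $Q\ge(k\rho^2)^{c/\rho}$.*

Take $\varepsilon=\frac14$, $\delta=\frac1{10}$, $k$ large, and $d\ge k^5$. Up to a factor of $\mathrm{poly}(d)$, the number of queries needed to explain a depth-$k$ model with $O(k^3)$ features is then as follows.

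| Radius | Queries |
|---|---|
| $d/k^{0.49}\le r\le cd$ | $k^{\Theta(d/r)}$ |
| $K\sqrt{k\log k}\le r\le d/k^{0.51}$ | $(d/r)^{\widetilde\Theta(\sqrt k)}$ |
| $r<c\sqrt k$ | impossible |

The first row also holds for all models with $\mathcal C(f)\le k$.

For monotone models, the logarithm in the radius can be removed. Call $C$ *$r$-sufficient* for $x$ if $f(y)=f(x)$ whenever $y\in B(x,r)$ and $y_C=x_C$. Write $I(f)$ for the total influence of $f$.

**Theorem 4.** *Let $f$ be monotone. For all but an $I(f)/(2\varepsilon r)$ fraction of instances, every inclusion-minimal $r$-sufficient set is an $\varepsilon$-error certificate.*

Monotone functions of depth $k$ have $I(f)\le\sqrt k$ [OS07]. For them, exhaustive search at radius $O(\sqrt k/(\varepsilon\delta))$ finds a certificate of size at most $\mathcal C(f,x)$ on a $1-\delta$ fraction of instances. This matches Theorem 3(i) up to a constant.

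### 1.1 Prior work on certificates and local queries

**Certificate finding.** The algorithms of [BLT21] and [BKLT22] do not restrict the distance of their queries. Work on distance-restricted explanations [IHM+24] computes $r$-sufficient sets, whose guarantee concerns only the ball.

Gopalan et al. [GNSTW16] show that a function of maximum sensitivity $s$ is determined by any ball of radius $2s$. This gives radius $2k$ for depth-$k$ trees, and Theorem 2(a) is a nearly quadratic improvement on random instances. Their result does not apply under an average-case bound such as $\mathcal C(f)\le k$.

**Learning with local queries.** Awasthi, Feldman, and Kanade [AFK13] allow queries near each of many independent examples. We have only one example.

**Local estimators.** The closest work is that of Nadimpalli and Patel [NP24] on tolerant junta testing; see also [CPS25]. They show that the mean of a Boolean function can be estimated from a ball of radius $\widetilde O(\sqrt d)$ around a random point. They also observe that majority requires radius $\Omega(\sqrt d)$. We use both ideas.

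Our estimator refines theirs. It attains error $\gamma$ with $\gamma^{-O(d/r)}$ samples for every bounded function, which is what makes polynomial time possible. A similar exponent arises in lossy population recovery [PSW17].

### 1.2 Approach and techniques

One cannot simply use a local estimator to check a candidate certificate. Let $h(y)$ indicate that $\sum_i y_i>d/4$, and let $C$ be the set of positive coordinates of a typical $x$. On the subcube $y_C=x_C$, the mean of $h$ is nearly $1$. Yet $h$ vanishes on $B(x,d/10)$. The subcube was selected by looking at $x$, so $x$ is no longer a random point in it.

The algorithm has three components.

- *Keeping the instance random.* An instance is uniform in the subcube of any node that it reaches in a fixed decision tree. We must prevent local estimates, which depend on all of $x$, from affecting the tree. We do this with random thresholds, as in replicable algorithms [ILPS22].

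- *A tree whose paths are certificates.* We split on influential features. The analysis is standard [BI87, OSSS05, BLT20, BLQT22], and we claim no novelty for the cubic depth bound.

- *Extrapolating a short walk.* We recover influences from a signed combination of the steps of a random walk started at $x$. The coefficients come from a polynomial that combines exact zeros with Chebyshev damping, in the style of [KLS96].

### 1.3 Discussion of broader context: global and local explanations

An attraction of [BLT21] is that its explanations are paths in one global surrogate tree. This survives the restriction to local queries. Users who share our random thresholds will, with high probability, recover paths in the same tree, even if their balls are disjoint. For example, they will agree on its root.

### 1.4 Preliminaries

Boldface denotes random variables, which are uniform unless stated otherwise. Arithmetic has unit cost. We identify a restriction $\alpha$ with its subcube. We regard $f_\alpha$ as a function of all $d$ coordinates that ignores those fixed by $\alpha$. Define
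$$\mathrm{Inf}_i(f)=\Pr[f(\mathbf y)\ne f(\mathbf y^{\oplus i})],\qquad I(f)=\sum_i\mathrm{Inf}_i(f),\qquad \kappa(\alpha)=\mathbb E_{\mathbf y\in\alpha}[\mathcal C(f,\mathbf y)].$$
A $0$-error certificate contains every sensitive coordinate, so $I(f_\alpha)\le\kappa(\alpha)$.

Sections 2–4 assume $\mathcal C(f)\le k$ and use the parameters
$$\eta=\frac{\varepsilon\delta}{16},\quad \tau=\frac{\eta^3}{k^2},\quad D=\Big\lceil\frac{4k}{\tau\delta}\Big\rceil,\quad \xi=\frac{\tau^2\delta}{16kD},\quad \beta=\frac{\delta}{8kD},\quad J=\Big\lceil\log_2\frac{2}{\xi\sqrt\beta}\Big\rceil .$$
Thus $D=O(k^3/(\varepsilon^3\delta^4))$, both $1/\xi$ and $1/\beta$ are $N^{O(1)}$, and $J=O(\log N)$.

## 2 Implicitly learning decision trees with local queries

**Definition 2 (Threshold tree).** Given $\tau_0,\dots,\tau_{D-1}\in[\tau,2\tau]$, the *threshold tree* of $f$ is built from the root. A node $\alpha$ of depth $j<D$ queries the least $i$ with $\mathrm{Inf}_i(f_\alpha)\ge\tau_j$, and is a leaf if there is no such $i$. Nodes of depth $D$ are leaves.

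**Definition 3 (Local influence estimator).** An *$r$-local influence estimator* takes a restriction $\alpha$ and a point $x\in\alpha$, queries $f$ in $B(x,r)$, and outputs numbers $e_1,\dots,e_d$. For every fixed $\alpha$, over a uniform $\mathbf x\in\alpha$ and its coins, it must satisfy
$$\Pr\Big[\max_i|\mathbf e_i-\mathrm{Inf}_i(f_\alpha)|>\xi\Big]\le\beta\,(1+\kappa(\alpha)).$$

> **LocalCertificate$(f,x)$**
>
> 1. Draw $\boldsymbol\tau_0,\dots,\boldsymbol\tau_{D-1}$ independently and uniformly from $[\tau,2\tau]$. Set $\alpha\leftarrow\varnothing$.
> 2. For $j=0,\dots,D-1$:
>    - Run the estimator on $(\alpha,x)$ with fresh coins.
>    - If every $e_i$ is below $\boldsymbol\tau_j$, leave the loop.
>    - Otherwise take the least $i$ with $e_i\ge\boldsymbol\tau_j$, and extend $\alpha$ by fixing coordinate $i$ to $x_i$.
> 3. Output the coordinates fixed by $\alpha$.

**Lemma 5 (Local estimates recover the global path).** *With probability at least $1-\delta/2$, LocalCertificate outputs exactly the features on the path of $\mathbf x$ in the threshold tree.*

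*Proof.* Let $\boldsymbol\alpha_j$ be the node of the true threshold tree that $\mathbf x$ reaches after $j$ steps, or its leaf if it stops earlier. Given the thresholds and $\boldsymbol\alpha_j$, the point $\mathbf x$ is uniform in $\boldsymbol\alpha_j$. In particular $\mathbb E[\kappa(\boldsymbol\alpha_j)]\le k$. Also, $\boldsymbol\alpha_j$ is independent of $\boldsymbol\tau_j$.

For each $j<D$ we define two bad events. The first is that the estimator, run on $(\boldsymbol\alpha_j,\mathbf x)$ with the coins of iteration $j$, errs by more than $\xi$. This has probability at most $\beta(1+k)\le\delta/(4D)$.

The second is that some influence of $f_{\boldsymbol\alpha_j}$ is within $\xi$ of $\boldsymbol\tau_j$. Since $\xi\le\tau/2$, only influences of at least $\tau/2$ can cause this. There are at most $2\kappa(\boldsymbol\alpha_j)/\tau$ of them, and each causes it with probability at most $2\xi/\tau$. The event therefore has probability at most $4k\xi/\tau^2=\delta/(4D)$.

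With probability at least $1-\delta/2$, no bad event occurs. In that case, by induction on $j$, the algorithm is at $\boldsymbol\alpha_j$ and each of its comparisons with $\boldsymbol\tau_j$ agrees with the exact comparison. ∎

## 3 Certificate complexity and the threshold tree

We use the two-function form of the inequality of O'Donnell, Saks, Schramm, and Servedio.

**Fact 6 ([OSSS05]).** *Let $g$ be Boolean, let $t$ be a decision tree of depth at most $h$, and let $\mathbf x,\mathbf y$ be independent. Then*
$$\Pr[t(\mathbf x)\ne g(\mathbf y)]-\Pr[t(\mathbf x)\ne g(\mathbf x)]\le\frac h2\max_i\mathrm{Inf}_i(g).$$

The first term is at least $q(g):=\min_{b=\pm1}\Pr[g(\mathbf y)=b]$.

**Lemma 7 (Paths are certificates).** *For every choice of thresholds, the path of $\mathbf x$ in the threshold tree is an $\varepsilon$-error certificate with probability at least $1-\delta/2$.*

*Proof.* We first approximate $f$ by a tree $t$, using the argument of [BI87]. Put $w=k/\eta$. Call a subcube *positive* if it has codimension at most $w$ and $f\equiv+1$ on it. For $\lfloor w\rfloor$ rounds, $t$ picks a positive subcube consistent with the answers so far, if there is one, and queries its fixed coordinates. It outputs $+1$ exactly when some positive subcube is still consistent at the end. Its depth is at most $w^2$.

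Suppose $x$ has a $0$-error certificate $S$ with $|S|\le w$. If $f(x)=+1$, its own subcube stays consistent. If $f(x)=-1$, every positive subcube conflicts with $x$ somewhere on $S$. Each round that picks a subcube then reveals a new coordinate of $S$, so no positive subcube survives. Hence $t(x)=f(x)$. By Markov's inequality, $\Pr[t(\mathbf x)\ne f(\mathbf x)]\le\eta$.

Now let $\ell$ be a leaf of the threshold tree with depth less than $D$. All influences of $f_\ell$ are below $2\tau$, so Fact 6 gives
$$q(f_\ell)\le\Pr[t_\ell\ne f_\ell]+w^2\tau=\Pr[t_\ell\ne f_\ell]+\eta .$$
The error of the path as a certificate, averaged over $\mathbf x\in\ell$, is at most $2q(f_\ell)$. Average over these leaves and apply Markov's inequality. The probability that the path is shorter than $D$ and has error above $\varepsilon$ is at most $4\eta/\varepsilon=\delta/4$.

Finally, $\mathbb E_{\mathbf b}[I(g_{i=\mathbf b})]=I(g)-\mathrm{Inf}_i(g)$ for every $g$ and $i$. Each query thus lowers the expected total influence by at least $\tau$, so the expected path length is at most $k/\tau$. The path has length $D$ with probability at most $k/(\tau D)\le\delta/4$. ∎

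By Lemmas 5 and 7, any $r$-local influence estimator yields the guarantee of Theorem 1 after at most $D$ calls. It remains to construct the estimators.

## 4 An efficient local algorithm

### 4.1 Extrapolating a short walk

Fix an integer $b\ge1$ and put $\theta=b/d$. One step of the walk samples $b$ coordinates with replacement and rerandomizes them. Its transition operator $P$ multiplies each Fourier character of degree $n$ by
$$\lambda_n=(1-n/d)^b .$$
The $\lambda_n$ are nonincreasing and lie in $[0,1]$. They satisfy $1-\lambda_n\le n\theta$. When $n\theta\le1$, they also satisfy $1-\lambda_n\ge1-e^{-n\theta}\ge n\theta/2$.

We want a polynomial in $P$ that keeps constants and nearly annihilates everything else. Write $\|R\|_1$ for the sum of the absolute values of the coefficients of $R$. This norm is submultiplicative.

**Lemma 8.** *Let $a\ge1$ be an integer and $\Delta\in(0,1]$. Suppose $\theta J\le1$ and $a^2\theta J\ge4e\Delta$. There is an explicit polynomial $R$ of degree at most $aJ$ such that:*

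1. *$R(1)=1$;*
2. *$|R(\lambda_n)|\le2^{-J}$ whenever $1\le n\le d$ and $\lambda_n\ge1-\Delta$;*
3. *$\|R\|_1\le(10/\Delta)^{aJ}\,\big(4e/(\theta J)\big)^J$.*

*Proof.* Let $T_a$ be the Chebyshev polynomial of degree $a$, and set
$$F(u)=\frac{1-T_a(1-2u)}{2a^2u},\qquad R(v)=F\Big(\frac{1-v}{\Delta}\Big)^{J}\prod_{j=1}^J\frac{v-\lambda_j}{1-\lambda_j}.$$
Since $T_a(1)=1$ and $T_a'(1)=a^2$, the function $F$ is a polynomial of degree $a-1$ with $F(0)=1$. This gives the degree bound and item 1. We also have $0\le F(u)\le1/(a^2u)$ on $(0,1]$, and
$$\prod_{j=1}^J(1-\lambda_j)\ge J!\,(\theta/2)^J\ge\Big(\frac{\theta J}{2e}\Big)^J. \tag{1}$$

For $1\le n\le J$ we have $R(\lambda_n)=0$. For $n>J$, put $v=\lambda_n$ and suppose $v\ge1-\Delta$. Then $|v-\lambda_j|\le1-v$ for all $j\le J$. The powers of $1-v$ cancel, giving
$$|R(v)|\le\Big(\frac{\Delta}{a^2(1-v)}\Big)^J(1-v)^J\Big(\frac{2e}{\theta J}\Big)^J\le2^{-J}.$$

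For item 3, the roots of $T_a(1-2u)$ are real and positive, so its coefficients alternate in sign. Replacing them by their absolute values gives $T_a(1+2u)$. Since $\|(1-v)/\Delta\|_1=2/\Delta$, and $T_a(z)\le(2z)^a$ for $z\ge1$,
$$\Big\|F\Big(\frac{1-v}\Delta\Big)\Big\|_1\le T_a(1+4/\Delta)\le(10/\Delta)^a .$$
Each $v-\lambda_j$ has norm at most $2$. Combining these bounds with (1) proves item 3. ∎

For a restriction $\alpha$, let $h_{\alpha,i}(y)=\mathbf 1[f_\alpha(y)\ne f_\alpha(y^{\oplus i})]$. Its mean is $\mathrm{Inf}_i(f_\alpha)$.

**Lemma 9.** *In the setting of Lemma 8, suppose every $h_{\alpha,i}$ has Fourier support on degrees $n$ with $\lambda_n\ge1-\Delta$. Then there is an $(aJb+1)$-local influence estimator with running time $\mathrm{poly}(d,N,a,\|R\|_1)$.*

*Proof.* Fix $\alpha$ and write $h_i=h_{\alpha,i}$. By Parseval's identity,
$$\mathbb E\Big[\big(R(P)h_i(\mathbf x)-\mathrm{Inf}_i(f_\alpha)\big)^2\Big]=\sum_{S\ne\varnothing}R(\lambda_{|S|})^2\,\widehat h_i(S)^2\le4^{-J}\,\mathrm{Inf}_i(f_\alpha).$$
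The same holds for uniform $\mathbf x\in\alpha$, because $R(P)h_i$ ignores the coordinates fixed by $\alpha$. Sum over $i$ and apply Markov's inequality. The probability that some $R(P)h_i(\mathbf x)$ errs by more than $\xi/2$ is at most
$$4^{1-J}I(f_\alpha)/\xi^2\le\beta\kappa(\alpha).$$

Write $R(v)=\sum_tR_tv^t$, and let $\mathbf y_0=x,\mathbf y_1,\dots,\mathbf y_{aJ}$ be the walk. Then
$$R(P)h_i(x)=\mathbb E\Big[\sum_tR_t\,h_i(\mathbf y_t)\Big],$$
and the sum has absolute value at most $\|R\|_1$. By Hoeffding's inequality, $O(\|R\|_1^2\,\xi^{-2}\log(2d/\beta))$ walks estimate all $d$ expectations to within $\xi/2$, except with probability $\beta$.

The walk stays in $B(x,aJb)$, and evaluating $h_i$ flips one more coordinate. Imposing $\alpha$ on a query cannot move it farther from $x$, since $x\in\alpha$. ∎

### 4.2 Proofs of Theorems 1 and 2

In both applications of Lemma 9 we choose $a$ with $r\ge2aJ$, and set $b=\lfloor r/(2aJ)\rfloor$. Then $aJb+1\le r$ and
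$$\frac{\rho}{4a}\le\theta J\le\frac\rho{2a}\le1. \tag{2}$$

*Proof of Theorem 1.* Take $\Delta=1$, so that the support condition of Lemma 9 holds for every $f$. Take $a=\lceil44/\rho\rceil\le45/\rho$. For large $K$, the hypothesis gives $r^2\ge90Jd$, and hence $r\ge2aJ$. By (2), $a^2\theta J\ge a\rho/4\ge11>4e$. Lemma 8 gives
$$\|R\|_1\le\big(10^a\cdot16ea/\rho\big)^J=2^{O(J/\rho)}=N^{O(1/\rho)}.$$
The theorem follows from Lemmas 5, 7, and 9. ∎

*Proof of Theorem 2(a).* Here $\mathcal C(f)\le k$, and $h_{\alpha,i}(y)=\frac12\big(1-f_\alpha(y)f_\alpha(y^{\oplus i})\big)$ has degree at most $2k$. Take
$$a=\big\lceil\sqrt{22k/J}\big\rceil,\qquad\Delta=\min\{1,2k\theta\}.$$
Then $aJ=O(M)$, so $r\ge2aJ$ for large $K$. We have $\lambda_n\ge1-\Delta$ for $n\le2k$, and $a^2\theta J\ge22k\theta\ge4e\Delta$. Since $\Delta\ge\theta\ge\rho/(4aJ)$,
$$\|R\|_1\le(11/\theta)^{2aJ}\le(44aJ/\rho)^{2aJ}=(N/\rho)^{O(M)}.$$
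Apply the same three lemmas. ∎

*Proof of Theorem 2(b).* We reconstruct most of $f$, in the spirit of [GNSTW16]. Let $w=\lceil2/(\xi\beta)\rceil$, so that $2w\le N^K$. Given $y$, call $z\in B(x,w)$ *stable* if $f(z)$ is unchanged whenever at most $w$ coordinates of $z$ are replaced by those of $y$. Define $\tilde f(y)=f(z)$ for the first stable $z$, and $\tilde f(y)=1$ if there is none. The values of $f$ on $B(x,2w)$ determine $\tilde f$.

Suppose $y$ has a $0$-error certificate $S$ with $|S|\le w$. Copying $y_S$ into $x$ gives a stable point. Copying $y_S$ into any stable $z$ shows that $f(z)=f(y)$. Hence $\tilde f(y)=f(y)$.

It follows that, for every $x$, the functions $\tilde f_\alpha$ and $f_\alpha$ differ on at most a $\kappa(\alpha)/w$ fraction of points. The estimates $e_i=\mathrm{Inf}_i(\tilde f_\alpha)$ thus err by at most $2\kappa(\alpha)/w\le\xi\beta\kappa(\alpha)$. If $\beta\kappa(\alpha)\le1$, this is at most $\xi$. Otherwise the requirement of Definition 3 is vacuous. Apply Lemmas 5 and 7. ∎

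## 5 Lower bounds

The hard models are disjunctions of threshold gates on hidden features. Many of the gates stay silent on every local query, yet a precise certificate must constrain some of them.

**Lemma 10.** *Let $n$ be even and let $1\le s\le n/8$ be an integer. Put $p=\Pr[\mathrm{Bin}(n,\frac12)\ge n/2+s]$ and $m=\lfloor1/p\rfloor$. If $mn\le k$, then every algorithm as in Theorem 3 has*
$$r\ge s\qquad\text{and}\qquad Q>\frac1{50m}\Big(\frac{s}{4en\rho}\Big)^s .$$

*Proof.* Assign $m$ blocks of $n$ slots to features by a uniformly random injection. A block *fires* on $y$ if at least $n/2+s$ of its features are $+1$. Let $\mathbf f(y)=+1$ exactly when some block fires.

By averaging, fix the algorithm's coins so that it succeeds with probability at least $9/10$ over $(\mathbf f,\mathbf x)$. By cutting it off, we may assume that it obeys its bounds on queries, radius, and output size for every oracle.

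Call a block *cold* if at most $n/2$ of its features are $+1$ in $\mathbf x$. Let $G$ be the event that no block fires on $\mathbf x$, at least $m/2$ blocks are cold, and $\mathbf x$ has at least $d/3$ coordinates of each sign. Since $p\le\frac12$, no block fires with probability $(1-p)^m\ge\frac14$. Given this, the blocks are cold independently, each with probability at least $\frac12$. Hence
$$\Pr[G]\ge\tfrac18-2e^{-d/18}\ge0.12 .$$

Condition on $\mathbf x=x$, on the sign that $x$ gives each slot, and on the locations of the blocks that are not cold, in any way consistent with $G$. The cold slots are then assigned by a uniform injection to unused features of the prescribed signs. At least $d/3-k\ge d/4$ features of each sign are available.

Let $f^\circ$ be $\mathbf f$ with the cold blocks deleted. The conditioning determines $f^\circ$. Running the algorithm on $(f^\circ,x)$ therefore gives a fixed list of queries and a fixed output $C$.

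For a cold block to fire on one of these queries, $s$ of its negative slots must land among the at most $r$ flipped features. This is impossible if $r<s$. In general it has probability at most
$$\binom ns(4\rho)^s\le(4en\rho/s)^s .$$
So if either conclusion of the lemma fails, the probability that some cold block fires on some query is at most $1/50$. The probability that $C$ meets a cold block is at most $4k|C|/d\le1/50$.

If neither event occurs, the algorithm also outputs $C$ on $\mathbf f$, and $C$ leaves every cold block free. Since $mp\ge\frac23$, its error is at least
$$1-(1-p)^{m/2}\ge1-e^{-1/3}>\tfrac14 .$$
The algorithm then fails with probability at least $0.12\cdot0.96>\frac1{10}$, a contradiction. ∎

*Proof of Theorem 3.* For even $n$ and integers $0\le s\le n/8$, we have $p\ge\frac1{15}e^{-16s^2/n}$ [MV08, Proposition 7.3.2]. Hence $m\le15e^{16s^2/n}$.

For (i) and (ii), let $n$ be the largest even integer at most $k/(15e^{16})$, and let $s=\lfloor\sqrt n\rfloor$. For large $k$ we have $s\le n/8$, $m\le15e^{16}$, and $mn\le k$. Lemma 10 gives $r\ge s=\Omega(\sqrt k)$ and $Q\ge1$. Since $s/n\ge1/(2\sqrt k)$ and $2^s\ge50m$ for large $k$, it also gives $Q\ge(16e\rho\sqrt k)^{-s}$. These bounds imply (i) and (ii).

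For (iii), put $L=\ln(k\rho^2)\ge1$ and $c_0=10^{-5}$. We may assume $\rho\le c_0$. Take
$$n=2\lfloor c_0L/\rho^2\rfloor,\qquad s=\lceil30\rho n\rceil .$$
Then $\rho n\ge c_0L/\rho\ge L$, so $s\le31\rho n\le n/8$. Also $16s^2/n\le16\cdot31^2\cdot2c_0L\le L/3$. Thus $m\le15e^{L/3}$ and
$$mn\le30c_0Le^{L/3}/\rho^2\le e^L/\rho^2=k.$$
Finally, $4en\rho/s\le4e/30<1/e$, so Lemma 10 gives
$$Q>\frac{e^s}{750\,e^{L/3}}\ge\exp\Big(\frac{30c_0L}\rho-\frac L3-7\Big)\ge(k\rho^2)^{20c_0/\rho}.\qquad∎$$

## 6 Monotone models

Theorem 4 allows the explanation to depend arbitrarily on $x$, so the argument of Section 2 does not apply. It is instead a short consequence of a recent coupling of Bansal, Lovett, and Sinha, which builds on Turturean's quantitative form of Reimer's butterfly lemma.

**Fact 11 ([BLS26, Lemma 2.2]).** *Let $A\subseteq\{\pm1\}^d$ and $\gamma>0$. For each $x$, let $H(x)\subseteq[d]$ be a set such that at least a $\gamma$ fraction of all points lie in $A$ however their coordinates in $H(x)$ are changed. Then there is a coupling $(\mathbf x,\mathbf x')$ in which $\mathbf x$ is uniform, $\mathbf x'\in A$, the two points agree on $H(\mathbf x)$, and*
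$$\Pr[\mathbf x_i\ne\mathbf x'_i]\le\mathrm{Inf}_i(\mathbf 1_A)/(4\gamma)\quad\text{for every }i.$$

*Proof of Theorem 4.* Suppose $f(x)=+1$ and $C$ is $r$-sufficient. Then $C^+=\{i\in C:x_i=+1\}$ is also $r$-sufficient. Indeed, if $y$ were a counterexample for $C^+$, the coordinatewise minimum of $x$ and $y$ would be one for $C$. A minimal $C$ therefore contains only positive coordinates of $x$.

Let $A=f^{-1}(-1)$. By monotonicity, a point lies in $A$ under every setting of $C$ exactly when it does so with $C$ set to $+1$. For minimal $C$, the fraction of such points is thus the error of $C$.

Let $U$ be the set of positive instances that have a minimal $r$-sufficient set with error above $\varepsilon$. Suppose $U$ is nonempty, so that $A$ has measure at least $\varepsilon$. Let $H(x)$ be such a set for $x\in U$, and let $H(x)=\varnothing$ otherwise. Fact 11 applies with $\gamma=\varepsilon$, and the expected distance between $\mathbf x$ and $\mathbf x'$ is at most $I(f)/(4\varepsilon)$.

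When $\mathbf x\in U$, this distance exceeds $r$, because $H(\mathbf x)$ is $r$-sufficient. Hence $\Pr[\mathbf x\in U]\le I(f)/(4\varepsilon r)$. Negative instances are symmetric. ∎

## 7 Conclusion

A small ball around a random instance contains enough information to find a globally precise explanation. The cost is polynomial at every constant relative radius, and the exponent must grow inversely with that radius.

**Limitations.** We assume binary features and the uniform distribution, and we have not optimized constants. The smallest workable radius is determined up to a factor of $\sqrt{\log k}$ for depth-$k$ models, and up to a constant for monotone ones. Under the weaker assumption $\mathcal C(f)\le k$, we show only that it lies between $\Omega(\sqrt k)$ and $\mathrm{poly}(k)$.

**Future directions.**

- *The radius for certificate complexity.* Does radius $\widetilde O(\sqrt{\mathcal C(f)})$ always suffice? Lemma 8 gives no control outside $[1-\Delta,1]$, so even a small amount of high-degree Fourier mass defeats our proof.
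- *An efficient version of Theorem 4.* Can a local algorithm for monotone models return certificates of size $\mathrm{poly}(\mathcal C(f,x))$ in polynomial time?
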